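# Exact worst-case rate of cyclic iterations in several inner products, and the split inclusion scheme with the adjugate in place of the adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical example of Guan, Ceng and Hu (J. Inequal. Appl., 2018) runs their scheme for split monotone variational inclusions with the adjugate of a matrix in place of its adjoint. The scheme then composes mappings that are controlled in different inner products. We determine the exact worst-case rate of such compositions $A_m^{-1}R_mA_m\cdots A_1^{-1}R_1A_1$. Here the $A_i$ range over Hilbert space isomorphisms with prescribed bounds on their condition numbers. Each nonlinear $R_i$ ranges over a class of uniformly Lipschitzian mappings defined by quadratic inequalities on increments. The rate is the value of a finite-dimensional problem constrained by a polygon inequality, and it is attained by linear mappings on $\mathbb R^6$. We evaluate it for any number of resolvents and for two mappings of averaged, Lipschitzian or strictly pseudo-contractive type. For split variational inclusions in $\mathbb R^d$, $d\ge2$, with an invertible matrix, at least one strongly monotone operator and relaxation in $(0,1]$, we obtain a necessary and sufficient condition for the adjugate scheme to converge on all consistent data.

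**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Split monotone variational inclusion; Adjugate; Adjoint mismatch; Condition number; Worst-case rate; Scaled relative graph

## 1 Introduction

Split problems ask for a point that solves one problem while its image under a linear operator solves another. They go back to Censor and Elfving [2], and the monotone version is due to Moudafi [3]. We consider the problem of finding $x\in H_1$ such that
$$0\in B_1x,\qquad 0\in f(Ax)+B_2(Ax).\tag{1.1}$$
Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $B_1,B_2$ are maximal monotone, and $f$ is inverse strongly monotone.

For $f=0$, Byrne et al. [4] studied the iteration
$$x_{n+1}=J^{B_1}_\lambda\bigl[x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\bigr],\qquad J^B_\lambda=(I+\lambda B)^{-1}.\tag{1.2}$$

Guan, Ceng and Hu [1] added two constraints on a closed convex set $C\supseteq\operatorname{dom}B_1$. The first is the variational inequality of an inverse strongly monotone $D:C\to H_1$. The second is the common fixed point problem of finitely many strict pseudo-contractions $T_i:C\to C$. Let $\mathcal F$ be the resulting solution set. Put $U=J^{B_2}_{\lambda_2}(I-\lambda_2f)$, and let $S_n=\beta_nI+(1-\beta_n)\sum_i\eta_i^{(n)}T_i$ be convex combinations of $I$ and the $T_i$. Under suitable conditions they proved strong convergence of
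$$\begin{cases}u_n=J^{B_1}_{\lambda_1}[x_n+\gamma A^*(U-I)Ax_n],\\ y_n=S_nP_C(I-\xi D)u_n,\\ x_{n+1}=P_C[\alpha_n\tau Fx_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu V)y_n].\end{cases}\tag{1.3}$$

**Remark 1.1**

(1) Example 4.1 of [1] takes $A=\operatorname{diag}(1,2,1)$ and uses $\operatorname{diag}(2,1,2)$ as $A^*$. This matrix is the adjugate $(\det A)A^{-1}$. The theorem of [1] therefore does not cover the example, although the iteration converges.

(2) Exactly how much does this substitution cost?

Suppose that $A$ is invertible, and replace $\gamma A^*$ by $tA^{-1}$ with $t>0$. For the adjugate, $t=\gamma\det A$. The first line of (1.3) becomes
$$u_n=J^{B_1}_{\lambda_1}A^{-1}WAx_n,\qquad W=(1-t)I+tU.\tag{1.4}$$
We call (1.3) with this first line the *adjugate scheme*. The mapping $A^{-1}WA$ is controlled in the norm $\|Ax\|$, and the other factors are controlled in the norm $\|x\|$. Allowing each factor its own inner product leads to
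$$x_{n+1}=(A_m^{-1}R_{m,n}A_m)\cdots(A_1^{-1}R_{1,n}A_1)x_n.\tag{1.5}$$

Projections with respect to several distances already appear in [2]. Splitting methods with an inexact adjoint are analysed in [5–9], where sufficient conditions for convergence are given. For a single inner product, tight constants for compositions are available through scaled relative graphs [10, 11] and performance estimation [12]; see also [13]. The largest change of one angle under a change of inner product is given by the generalized Wielandt inequality [14]. To our knowledge, the exact rate of (1.5) has not been determined.

In this paper we find that rate for every $m\ge2$, all bounds $\kappa_i$ on the condition numbers of the $A_i$, and all operator classes in the sense of Section 2 (Theorem 3.1). For example, let $R_{i,n}$ be resolvents, with parameter $\lambda_i$, of $\sigma_i$-strongly monotone operators. Then the worst-case rate is
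$$\cos^m\!\Bigl(\frac\Delta m\Bigr)\prod_{i=1}^m\frac1{(1+\lambda_i\sigma_i)\cos\theta_i},\tag{1.6}$$
where
$$\theta_i=\arccos\frac{2\kappa_i}{1+\kappa_i^2},\qquad \Delta=\max\Bigl\{0,\;2\max_i\theta_i-\sum_i\theta_i\Bigr\}.$$
We then apply the theorem to the adjugate scheme and to the example of [1].

## 2 Preliminaries

For a linear isomorphism $A$ between Hilbert spaces, put $\kappa(A)=\|A\|\|A^{-1}\|$. Complex spaces occur in the construction of extremal examples. Their inner products are linear in the first variable, and we identify $\mathbb C^3$, equipped with $\operatorname{Re}\langle\cdot,\cdot\rangle$, with $\mathbb R^6$.

A *class* is a compact convex subset $\mathcal G$ of $\{(a,b)\in\mathbb R^2:a^2\le b\}$ that contains a point with $b>0$. We call $(u,v)$ a *$\mathcal G$-pair* if
$$\bigl(\operatorname{Re}\langle v,u\rangle,\|v\|^2\bigr)\in\|u\|^2\,\mathcal G .$$
In particular, $u=0$ forces $v=0$. A mapping $R$ from a subset of a Hilbert space into that space is *of class $\mathcal G$* if $(x-y,Rx-Ry)$ is a $\mathcal G$-pair for all $x,y$ in its domain. This is the scaled relative graph of [10], written in coordinates in which its hyperbolic convexity [15] becomes ordinary convexity.

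The usual hypotheses are half-planes in these coordinates:

- $L$-Lipschitzian means $b\le L^2$;
- $\eta$-strongly monotone means $a\ge\eta$;
- $\delta$-inverse strongly monotone means $a\ge\delta b$;
- $k$-strictly pseudo-contractive means $b\le1+k(1-2a+b)$.

For $c\in\mathbb R$ and $r>0$, the *disc class* $\mathcal D(c,r)$ is given by $b-2ca+c^2\le r^2$, that is, by $\|v-cu\|\le r\|u\|$. The $\alpha$-averaged mappings correspond to $\mathcal D(1-\alpha,\alpha)$, and the $k$-strict pseudo-contractions to $\mathcal D(\frac{-k}{1-k},\frac1{1-k})$. The resolvents $J^B_\lambda$ of $\sigma$-strongly monotone operators, $\sigma\ge0$, correspond to $\mathcal D(q/2,q/2)$ with $q=(1+\lambda\sigma)^{-1}$.

For $u\neq0$, write $[u,v]=(\langle v,u\rangle,\|v\|^2)/\|u\|^2$. For $z=(\zeta,b)$ with $|\zeta|^2\le b$ and $b>0$, put
$$\varphi(z)=\arccos\bigl(|\zeta|/\sqrt b\bigr)\in[0,\pi/2].$$
Thus $\varphi([u,v])$ is the angle between the lines spanned by $u$ and $v$, which satisfies the triangle inequality.

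For $\kappa\ge1$, let $\mathcal E(\mathcal G,\kappa)$ be the set of $(\zeta,b)\in\mathbb C\times\mathbb R$ for which some Hermitian $2\times2$ matrix $X$ satisfies
$$0\preceq G\preceq X\preceq\kappa^2G,\qquad(\operatorname{Re}X_{12},X_{22})\in X_{11}\mathcal G,\qquad\text{where } G=\begin{pmatrix}1&\zeta\\ \bar\zeta&b\end{pmatrix}.\tag{2.1}$$
These conditions define a compact convex set of pairs $(G,X)$. Hence $\mathcal E(\mathcal G,\kappa)$ is compact and convex. Taking $X=G$ gives
$$|\zeta|^2\le b,\quad(\operatorname{Re}\zeta,b)\in\mathcal G\quad\Longrightarrow\quad(\zeta,b)\in\mathcal E(\mathcal G,\kappa).\tag{2.2}$$

**Proposition 2.1** (Sion [16]) *Let $\Psi$ be continuous on a product of two nonempty compact convex subsets of Euclidean spaces. Suppose that $\Psi$ is quasi-concave in the first variable $z$ and convex in the second variable $s$. Then $\min_s\max_z\Psi=\max_z\min_s\Psi$.*

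**Lemma 2.1** *Let $u\ne0$ and $v$ be vectors in a real or complex Hilbert space.*

(i) *If $\kappa(A)\le\kappa$ and $(Au,Av)$ is a $\mathcal G$-pair, then $[u,v]\in\mathcal E(\mathcal G,\kappa)$.*

(ii) *If the space is $\mathbb C^3$ and $[u,v]\in\mathcal E(\mathcal G,\kappa)$, then there are complex matrices $A$ and $R$ such that $I\preceq A\preceq\kappa I$, $R$ is of class $\mathcal G$, and $A^{-1}RAu=v$.*

*Proof* We may assume that $\|u\|=1$, so that $G$ in (2.1) is the Gram matrix of $u,v$. For (i), normalize $\|A^{-1}\|=1$ and let $X$ be the Gram matrix of $Au,Av$.

For (ii), take $X$ from (2.1). Since $\ker X=\ker G$, it defines a Hermitian form on $\operatorname{span}\{u,v\}$ that lies between $\|\cdot\|^2$ and $\kappa^2\|\cdot\|^2$. Write this form as $\|A\cdot\|^2$ with $I\preceq A\preceq\kappa I$, and extend $A$ by the identity on the orthogonal complement. Then $(Au,Av)$ is a $\mathcal G$-pair.

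In a suitable orthonormal basis, $Au=\|Au\|(1,0,0)$ and $Av=\|Au\|(\alpha,\beta,0)$. The point $(a,b)=(\operatorname{Re}\alpha,|\alpha|^2+|\beta|^2)$ lies in $\mathcal G$. The matrix
$$R=\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix}\oplus\bigl(a+\mathrm i\sqrt{b-a^2}\bigr)$$
maps $Au$ to $Av$. It satisfies $R+R^*=2aI$ and $R^*R=bI$, so it is of class $\mathcal G$. □

We call $\varphi_1,\dots,\varphi_m\in[0,\pi/2]$ *balanced* if $\varphi_j\le\sum_{i\ne j}\varphi_i$ for every $j$.

**Lemma 2.2** *If $m\ge2$ and $\varphi_1,\dots,\varphi_m$ are balanced, then there are unit vectors $e_0,\dots,e_m\in\mathbb R^3$ with $e_m=e_0$ and $\langle e_{i-1},e_i\rangle=\cos\varphi_i$.*

*Proof* For $m=2$ we have $\varphi_1=\varphi_2$, and the claim is clear. For $m\ge3$, put
$$\psi=\min\{\varphi_1+\varphi_2,\ \pi/2,\ \varphi_3+\dots+\varphi_m\}.$$
Either $\psi=\varphi_1+\varphi_2$, or $\psi\ge\varphi_j$ for all $j\ge3$. In both cases $\psi,\varphi_3,\dots,\varphi_m$ are balanced. By induction they are the sides of a closed spherical polygon. Moreover,
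$$|\varphi_1-\varphi_2|\le\psi\le\varphi_1+\varphi_2\le\pi,$$
so there is a possibly degenerate spherical triangle with sides $\varphi_1,\varphi_2,\psi$. Use it to replace the side $\psi$ by the sides $\varphi_1,\varphi_2$. □

For a real point $z=(a,b)$, with $y=\sqrt{b-a^2}$, and for $s\ge0$, define
$$\ell(z,s)=\sqrt{a^2+y^2\cosh^2s}+y\sinh s,\qquad\ell_{\mathcal G}(s)=\max_{z\in\mathcal G}\ell(z,s).$$
For classes $\mathcal G,\mathcal P$ and $h\ge0$, define
$$\Omega(\mathcal G,\mathcal P,h)=\min_{0\le s\le h}\ell_{\mathcal G}(s)\,\ell_{\mathcal P}(h-s).\tag{2.3}$$
This number is positive, since $\ell(z,s)\ge\sqrt b$. We also write $Z_s=\operatorname{diag}(e^{s/2},e^{-s/2})$.

**Lemma 2.3** *Let $A:H\to H'$ be an isomorphism of real Hilbert spaces with $\kappa(A)\le e^h$. There is an isomorphism $Y$ of $H$ with $\kappa(Y)\le e^h$ such that*
$$\|Yw\|\le\Omega(\mathcal G,\mathcal P,h)\|Yu\|$$
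*whenever $(Au,Av)$ is a $\mathcal G$-pair and $(v,w)$ is a $\mathcal P$-pair.*

*Proof* We first show that
$$\|Sv\|\le\ell([u,v],s)\|Su\|\qquad\text{if }u\neq0\text{ and }\kappa(S)\le e^s.\tag{2.4}$$
This is clear if $v$ is a multiple of $u$. Otherwise, as in [14], restrict $S$ to the plane spanned by $u$ and $v$. In suitable orthonormal bases it is a multiple of $Z_{s'}$ with $0\le s'\le s$.

Write $[u,v]=(a,b)$. Then $v=(aI+yQ)u$, where $Q$ is a quarter-turn, and
$$Z_{s'}(aI+yQ)Z_{-s'}=aI+y\cosh s'\,Q\pm y\sinh s'\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The norm of this matrix is at most $\ell([u,v],s')\le\ell([u,v],s)$. This proves (2.4).

Now let $s$ attain the minimum in (2.3). Put $Y=|A|^{1-s/h}$, where $|A|=(A^*A)^{1/2}$, and take $Y=I$ if $h=0$. The polar decomposition gives $\kappa(YA^{-1})\le e^s$ and $\kappa(Y)\le e^{h-s}$. By (2.4),
$$\|Yv\|\le\ell_{\mathcal G}(s)\|Yu\|,\qquad\|Yw\|\le\ell_{\mathcal P}(h-s)\|Yv\|.\qquad\square$$

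## 3 Main results

Fix $m\ge2$, classes $\mathcal G_1,\dots,\mathcal G_m$, and numbers $\kappa_i\ge1$. Put $\mathcal E_i=\mathcal E(\mathcal G_i,\kappa_i)$ and
$$\Lambda=\max\Bigl\{\sqrt{b_1\cdots b_m}\ :\ z_i=(\zeta_i,b_i)\in\mathcal E_i,\ b_i>0,\ \ \varphi(z_1),\dots,\varphi(z_m)\text{ balanced}\Bigr\}.\tag{3.1}$$

Let $\bar b_i$ and $b_i^*$ be the largest second coordinates in $\mathcal G_i$ and $\mathcal E_i$, respectively. By (2.2), $\mathcal E_i$ contains a point with second coordinate $\bar b_i$ and angle $0$. Together with (2.1), this gives
$$\Lambda\ge\sqrt{\bar b_1\cdots\bar b_m}>0,\qquad b_i^*\le\kappa_i^2\bar b_i.\tag{3.2}$$
The $b_i$ therefore stay away from $0$ along a maximizing sequence, so the maximum in (3.1) is attained.

The first lemma shows that the bound of Lemma 2.3 is met by an actual pair of vectors.

**Lemma 3.1** *Let $\mathcal G,\mathcal P$ be classes and let $h\ge0$. There are $z=(\zeta,b)\in\mathcal E(\mathcal G,e^h)$ and $p=(a',b')\in\mathcal P$ such that*
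$$\sqrt{bb'}=\Omega(\mathcal G,\mathcal P,h),\qquad\varphi(z)\le\varphi(p).$$

*Proof* For $\varphi\in[0,\pi/2]$ and $s\ge0$, put
$$g(\varphi,s)=\operatorname{arsinh}(\sin\varphi\sinh s),\qquad\omega(\varphi,s)=\arg(\cos\varphi+\mathrm i\sin\varphi\cosh s).$$
The function $\omega$ is nondecreasing in $s$. As a function of $\varphi$, it is an increasing bijection of $[0,\pi/2]$. Direct calculation gives
$$\partial_sg=\sin\omega,\qquad\tanh g=\sin\omega\tanh s.\tag{3.3}$$
For a real point $z=(a,b)$ with $b>0$, we also have $\ell(z,s)=\sqrt b\,e^{g(\varphi(z),s)}$.

*Step 1. The value $\Omega$ is determined by one point of each class.*

For $b>0$,
$$\ln\ell(z,s)=\tfrac12\ln b+\operatorname{arsinh}\bigl(\sinh s\,\sqrt{1-a^2/b}\bigr).$$
The function $a^2/b$ is convex, while the square root and $\operatorname{arsinh}$ are concave and increasing on $[0,\infty)$. Hence $\ln\ell$ is concave in $z$. By (3.3) it is convex in $s$. For $b=0$ we have $\ell=0$.

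It follows that $\Psi=\ell(z_1,s)\ell(z_2,h-s)$ is quasi-concave in $(z_1,z_2)\in\mathcal G\times\mathcal P$ and convex in $s\in[0,h]$. Proposition 2.1 provides $z_1=(a_1,b_1)\in\mathcal G$ and $z_2=(a_2,b_2)\in\mathcal P$ with $\min_s\Psi=\Omega>0$. In particular, $b_1,b_2>0$.

Let $s_1$ be a minimizer for these two points, and put
$$s_2=h-s_1,\qquad\varphi_i=\varphi(z_i),\qquad g_i=g(\varphi_i,s_i),\qquad\omega_i=\omega(\varphi_i,s_i).$$
Then
$$\Omega=\sqrt{b_1b_2}\,e^{g_1+g_2}.\tag{3.4}$$

*Step 2. The two angles can be matched.*

By (3.3), the derivative of $\ln\Psi$ at $s_1$ is $\sin\omega_1-\sin\omega_2$. Put $\omega_0=\min\{\omega_1,\omega_2\}$. Minimality implies that $\omega_i=\omega_0$ whenever $s_i>0$.

Define $\psi_i$ by $\omega(\psi_i,s_i)=\omega_0$. Then $\psi_i\le\varphi_i$, with equality if $s_i>0$. Since $g(\cdot,0)=0$, we have $g(\psi_i,s_i)=g_i$ in all cases.

*Step 3. Construction of the pair.*

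Put $\nu=\pi/4-\omega_0/2$, $e_+=(\cos\nu,\sin\nu)$ and $e_-=(\sin\nu,\cos\nu)$. For every real $s$,
$$\|Z_se_\pm\|^2=\cosh s\pm\sin\omega_0\sinh s,$$
$$\langle Z_se_+,Z_se_-\rangle=\cos\omega_0\cosh s,\qquad\det(Z_se_+,Z_se_-)=\sin\omega_0 .$$
For $s=\pm s_i$, the angle between $Z_se_+$ and $Z_se_-$ is therefore $\psi_i$. By (3.3), the ratio $\|Z_se_+\|/\|Z_se_-\|$ equals $e^{\pm g_i}$.

Since $|a_1|=\sqrt{b_1}\cos\varphi_1\le\sqrt{b_1}\cos\psi_1$, there is a real $\chi$ with $\sqrt{b_1}\cos\psi_1\cos\chi=a_1$. In $\mathbb C^2$ take
$$u=Z_{s_2}e_-,\qquad v=\sqrt{b_1}\,e^{g_1+\mathrm i\chi}Z_{s_2}e_+,\qquad A=Z_{-h}.$$
As $AZ_{s_2}=Z_{-s_1}$, we get
$$\|Av\|^2=b_1\|Au\|^2,\qquad\operatorname{Re}\langle Av,Au\rangle=a_1\|Au\|^2.$$
By Lemma 2.1(i), $z=[u,v]$ lies in $\mathcal E(\mathcal G,e^h)$. Its second coordinate is $b_1e^{2(g_1+g_2)}$, and $\varphi(z)=\psi_2\le\varphi_2$. Take $p=z_2$ and use (3.4). □

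**Lemma 3.2** *Let $A_i:H\to H_i$ be isomorphisms of real Hilbert spaces with $\kappa(A_i)\le\kappa_i$. Suppose that $w_0,w_1,\ldots\in H$ and that $(A_iw_{k-1},A_iw_k)$ is a $\mathcal G_i$-pair whenever $k\ge1$ and $k\equiv i\pmod m$. Then*
$$\|w_{nm}\|\le M\Lambda^n\|w_0\|\quad(n\ge1),\qquad M=\kappa_1\cdots\kappa_m\max_i\kappa_i .$$

*Proof* If one $w_k$ vanishes, so do all later ones. We may therefore assume that $w_0,\dots,w_{nm}$ are nonzero. By Lemma 2.1(i),
$$[w_{k-1},w_k]\in\mathcal E_i,\qquad\|w_k\|\le\sqrt{b_i^*}\,\|w_{k-1}\|\qquad(k\equiv i).\tag{3.5}$$

Choose $z_i^*\in\mathcal E_i$ with second coordinate $b_i^*$. If their angles are balanced, then $\Lambda=\sqrt{b_1^*\cdots b_m^*}$, and (3.5) proves the lemma. Otherwise fix $j$ with
$$\varphi(z_j^*)>\sum_{i\ne j}\varphi(z_i^*).$$

*Step 1. Only the $j$th inequality in (3.1) matters.* We claim that if $z_i=(\zeta_i,b_i)\in\mathcal E_i$ and $b_i>0$ for all $i$, then
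$$\varphi(z_j)\le\sum_{i\ne j}\varphi(z_i)\quad\Longrightarrow\quad\sqrt{b_1\cdots b_m}\le\Lambda.\tag{3.6}$$

Move each $z_i$ linearly to $z_i^*$. The points stay in the convex sets $\mathcal E_i$, and no $b_i$ decreases. By continuity, at some moment the $j$th angle equals the sum of the others. The angles are balanced at that moment, which proves (3.6).

*Step 2. The other $m-1$ factors form a single class.*

Consider vectors $v_0,\dots,v_{m-1}$ in any real Hilbert space such that $\|v_0\|=1$ and
$$\bigl(\langle v_l,v_{l-1}\rangle,\|v_l\|^2\bigr)\in\|v_{l-1}\|^2\,\mathcal E_{j+l}\qquad(1\le l\le m-1),$$
where the index of $\mathcal E$ is taken modulo $m$. Let $\mathcal P$ be the set of all resulting points $[v_0,v_{m-1}]$.

These conditions define a compact convex set of positive semidefinite $m\times m$ Gram matrices, and $\mathcal P$ is a linear image of that set. Since $\mathcal G_i\subseteq\mathcal E_i$, successive planar rotations and dilations give a point of $\mathcal P$ with positive second coordinate. Thus $\mathcal P$ is a class.

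Let $p=(a',b')\in\mathcal P$ with $b'>0$. The corresponding vectors $v_l$ are all nonzero. Put $z_{j+l}=[v_{l-1},v_l]$. By the triangle inequality for angles between lines, these points $z_i=(\zeta_i,b_i)\in\mathcal E_i$, $i\ne j$, satisfy
$$b'=\prod_{i\ne j}b_i,\qquad\varphi(p)\le\sum_{i\ne j}\varphi(z_i).\tag{3.7}$$

*Step 3. Conclusion.*

Apply Lemma 3.1 to $\mathcal G_j$, $\mathcal P$ and $h=\ln\kappa_j$. Take its point $z$ as $z_j$, and decompose its point $p$ as in (3.7). Then (3.6) gives
$$\Omega(\mathcal G_j,\mathcal P,h)\le\Lambda .$$

For $k\equiv j$, the pair $(w_k,w_{k+m-1})$ is a $\mathcal P$-pair. Lemma 2.3 provides $Y$ with $\kappa(Y)\le\kappa_j$ and
$$\|Yw_{k-1+m}\|\le\Lambda\|Yw_{k-1}\|\qquad(k\equiv j).$$
Use this for the $n-1$ complete cycles that start at $w_{j-1}$, and use (3.5) for the remaining $m$ steps. We obtain
$$\|w_{nm}\|\le\kappa_j\sqrt{b_1^*\cdots b_m^*}\;\Lambda^{n-1}\|w_0\|.$$
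Now (3.2) completes the proof. □

**Theorem 3.1** *Let $m\ge2$, let $\mathcal G_1,\dots,\mathcal G_m$ be classes, and let $\kappa_i\ge1$. Define $\Lambda$ by (3.1) and $M$ as in Lemma 3.2.*

(i) *Let $A_i:H\to H_i$ be isomorphisms of real Hilbert spaces with $\kappa(A_i)\le\kappa_i$, and let $R_{i,n}$ be mappings of class $\mathcal G_i$ in $H_i$. Any two sequences generated by (1.5) satisfy*
$$\|x_{n+1}-x'_{n+1}\|\le M\Lambda^n\|x_1-x_1'\|.$$

(ii) *There are such data on $H=H_i=\mathbb R^6$, with $R_{i,n}=R_i$ linear and independent of $n$, and a unit vector $x_1$, for which $\|x_{n+1}\|=\Lambda^n$ for all $n$.*

*Proof* For (i), apply Lemma 3.2 to the differences of the two sequences after each factor.

For (ii), let $z_i=(\zeta_i,b_i)$ attain (3.1). Take $e_0,\dots,e_m\in\mathbb R^3\subset\mathbb C^3$ from Lemma 2.2 for the angles $\varphi(z_i)$. Put $c_0=1$ and $c_i=c_{i-1}\sqrt{b_i}\,e^{\mathrm i\arg\zeta_i}$, with $\arg0=0$. Then
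$$[c_{i-1}e_{i-1},c_ie_i]=z_i.$$
Lemma 2.1(ii) gives admissible complex matrices $A_i,R_i$ such that $A_i^{-1}R_iA_i$ maps $c_{i-1}e_{i-1}$ to $c_ie_i$. Their product is complex linear and maps $e_0$ to $c_me_0$, where $|c_m|=\Lambda$. Take $x_1=e_0$. □

**Remark 3.1** Theorem 3.1 relates to earlier work as follows.

(i) The results of [10–13] measure all factors in one inner product. If all $\kappa_i=1$, then (3.2) shows that $\Lambda$ is the product of the Lipschitz constants. The polygon inequality matters only when the inner products differ.

(ii) The papers [5–9] allow more general substitutes for the adjoint and give sufficient conditions. We treat multiples of the inverse, and for them we obtain the exact rate.

(iii) The Gram matrix technique is that of [12], and the addition of angles under composition is used in [10]. Optimizing over a change of norm is the idea behind the scaling bounds of robust control [17]. The new points are that the norms $\||A_j|^\vartheta x\|$, $0\le\vartheta\le1$, always give the exact rate, and that a linear example of fixed dimension attains it.

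**Corollary 3.1** *If $m=2$, $\kappa_1=\kappa$ and $\kappa_2=1$, then $\Lambda=\Omega(\mathcal G_1,\mathcal G_2,\ln\kappa)$.*

*Proof* In the example of Theorem 3.1(ii), $A_2$ is a multiple of an isometry, so $A_2^{-1}R_2A_2$ is of class $\mathcal G_2$. Lemma 2.3 gives $\Lambda^n\le\kappa\Omega^n$ for all $n$. Hence $\Lambda\le\Omega$.

Conversely, take $z$ and $p=(a',b')$ from Lemma 3.1. Since $\sqrt{b'}\cos\varphi(z)\ge|a'|$, there is $\zeta'$ with $\operatorname{Re}\zeta'=a'$ and $|\zeta'|=\sqrt{b'}\cos\varphi(z)$. By (2.2), $(\zeta',b')\in\mathcal E_2$, and this point has the same angle as $z$. Hence $\Omega\le\Lambda$. □

**Corollary 3.2** *In Corollary 3.1, let $\mathcal G_i=\mathcal D(c_i,r_i)$. Then*
$$\Lambda=\Theta+\sqrt{\Theta^2-(c_1^2-r_1^2)(c_2^2-r_2^2)},\qquad\Theta=|c_1c_2|+r_1r_2\,\frac{\kappa+\kappa^{-1}}2.\tag{3.8}$$
*For every real $d\times d$ matrix $A$ with $d\ge2$ and $\kappa(A)=\kappa$, there are symmetric matrices $R_i$ of class $\mathcal G_i$ such that $R_2A^{-1}R_1A$ has an eigenvalue of modulus $\Lambda$.*

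*Proof* A point of $\mathcal D(c,r)$ has $a=c+r'\cos\nu$ and $y=r'\sin\nu$, with $0\le r'\le r$ and $0\le\nu\le\pi$. We have
$$\bigl|(a+\mathrm iy\cosh s)-(c+\mathrm ir'\sinh s)\bigr|=r'\cosh s-y\sinh s .$$
The triangle inequality gives
$$\ell_{\mathcal D(c,r)}(s)\le\sqrt{c^2+r^2\sinh^2s}+r\cosh s.$$

By continuity, choose $s_1,s_2\ge0$ with $s_1+s_2=\ln\kappa$ and $|c_2|r_1\sinh s_1=|c_1|r_2\sinh s_2$. Put $n_i=(c_i^2+r_i^2\sinh^2s_i)^{1/2}$. The equality case of the Cauchy–Schwarz inequality gives
$$n_1n_2=|c_1c_2|+r_1r_2\sinh s_1\sinh s_2.$$
Hence the two numbers
$$\Lambda_\pm=(n_1\pm r_1\cosh s_1)(n_2\pm r_2\cosh s_2)$$
have sum $2\Theta$ and product $(c_1^2-r_1^2)(c_2^2-r_2^2)$. So $\Lambda_+$ is the right-hand side of (3.8), and Corollary 3.1 gives $\Lambda\le\Lambda_+$.

For the converse, choose orthonormal pairs $e_1,e_2$ and $e_1',e_2'$ with
$$Ae_1=\varsigma e_1',\qquad Ae_2=\kappa\varsigma e_2',\qquad\varsigma>0.\tag{3.9}$$
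Let $\Sigma_1$ interchange $e_1',e_2'$, and let $\Sigma_2$ interchange $e_1,e_2$. Let each vanish on the orthogonal complement of its plane. Put $R_i=c_iI+\epsilon_ir_i\Sigma_i$, where $\epsilon_i=\pm1$ and $\epsilon_ic_i=|c_i|$.

The product $R_2A^{-1}R_1A$ leaves $\operatorname{span}\{e_1,e_2\}$ invariant. On that plane it has trace $2\epsilon_1\epsilon_2\Theta$ and determinant $(c_1^2-r_1^2)(c_2^2-r_2^2)$. Thus $\epsilon_1\epsilon_2\Lambda_+$ is an eigenvalue, and Theorem 3.1(i) gives $\Lambda_+\le\Lambda$. □

**Corollary 3.3** *Let $m\ge2$ and $\mathcal G_i=\mathcal D(q_i/2,q_i/2)$, where $q_i=(1+\lambda_i\sigma_i)^{-1}$, $\lambda_i>0$ and $\sigma_i\ge0$. Then $\Lambda$ is given by (1.6).*

*Proof* Fix one factor and drop its index. By Lemma 2.1(ii), a point of $\mathcal E$ with $b>0$ and angle $\varphi$ has the form $[u,\sqrt b\,e]$, where $u,e$ are unit vectors and
$$\sqrt b\,\langle Ke,e\rangle\le q\operatorname{Re}\langle Ke,u\rangle,\qquad I\preceq K=A^*A\preceq\kappa^2I.$$
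From $(K-I)(\kappa^2I-K)\succeq0$ we obtain the Kantorovich inequality
$$\|Ke\|^2\le(1+\kappa^2)\langle Ke,e\rangle-\kappa^2\le\langle Ke,e\rangle^2/\cos^2\theta .$$
So the component of $Ke$ orthogonal to $e$ has norm at most $\langle Ke,e\rangle\tan\theta$. It follows that
$$\sqrt b\le q(\cos\varphi+\tan\theta\sin\varphi)=q\,\frac{\cos(\varphi-\theta)}{\cos\theta}.$$
This bound is attained with
$$A=\operatorname{diag}(1,\kappa),\qquad e=\frac{(\kappa,1)}{\sqrt{1+\kappa^2}},\qquad u=\cos\varphi\;e+\sin\varphi\,\frac{(-1,\kappa)}{\sqrt{1+\kappa^2}}.$$

It remains to maximize $\prod_i\cos(\varphi_i-\theta_i)$ over balanced angles. If $\Delta=0$, take $\varphi_i=\theta_i$.

Otherwise let $\theta_j$ be the largest of the $\theta_i$. Balanced angles satisfy
$$\sum_i|\varphi_i-\theta_i|\ge(\theta_j-\varphi_j)+\sum_{i\ne j}(\varphi_i-\theta_i)\ge\Delta.$$
By the arithmetic–geometric mean inequality and the concavity of the cosine on $[0,\pi/2]$, the product is at most $\cos^m(\Delta/m)$. Equality holds for $\varphi_j=\theta_j-\Delta/m$ and $\varphi_i=\theta_i+\Delta/m$, $i\ne j$. These angles are balanced, because $\sum_{i\ne j}\varphi_i=\varphi_j\le\pi/2$. □

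We now return to the adjugate scheme.

**Corollary 3.4** *Consider the adjugate scheme with $A$ invertible, $\kappa=\kappa(A)$, and nonnegative sequences $\alpha_n,\gamma_n\to0$.*

(i) *Suppose that $\mathcal F\ne\emptyset$ and that $F,V$ are Lipschitzian. Let $W$ be of class $\mathcal G_1$, and let every $S_nP_C(I-\xi D)J^{B_1}_{\lambda_1}$ be of class $\mathcal G_2$. If $\Omega(\mathcal G_1,\mathcal G_2,\ln\kappa)<1$, then $\mathcal F$ is a single point and $\{x_n\}$ converges strongly to it.*

(ii) *Let $H_1=H_2=C=\mathbb R^d$ with $d\ge2$, and let $f=D=0$, $T_i=I$ and $\alpha_n+\gamma_n\le1$. Fix $A$, $t\in(0,1]$, $\lambda_1,\lambda_2,\tau,\mu>0$, and $\sigma_1,\sigma_2\ge0$ with $\sigma_1+\sigma_2>0$. The scheme converges to the solution for all $\sigma_i$-strongly monotone maximal $B_i$ with $\mathcal F\ne\emptyset$, all Lipschitzian $F,V$, and all $x_1$, if and only if*
$$1-t+\frac t{1+\lambda_2\sigma_2}\cdot\frac{(1+\kappa)^2}{4\kappa}<1+\lambda_1\sigma_1.\tag{3.10}$$

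*Proof* (i) Let $p\in\mathcal F$. Then $W$ fixes $Ap$, and the other factors fix $p$. Take $Y$ from Lemma 2.3 and put $d_n=\|Y(x_n-p)\|$. Then $\|Y(y_n-p)\|\le\Omega d_n$. Since $y_n\in C$,
$$\|x_{n+1}-y_n\|\le\alpha_n\|\tau Fx_n-\mu Vy_n\|+\gamma_n\|x_n-y_n\|.$$
As $F$ and $V$ are Lipschitzian, we obtain
$$d_{n+1}\le(\Omega+\varepsilon_n)d_n+\varepsilon_n,\qquad\varepsilon_n\to0.$$
Hence $d_n\to0$. This holds for every $p\in\mathcal F$, so $p$ is unique.

(ii) Put $q_i=(1+\lambda_i\sigma_i)^{-1}$. The two classes are $\mathcal D(1-t+tq_2/2,\,tq_2/2)$ and $\mathcal D(q_1/2,q_1/2)$. By (3.8),
$$\Lambda=q_1\Bigl(1-t+tq_2\frac{(1+\kappa)^2}{4\kappa}\Bigr).$$
Thus (3.10) says that $\Lambda<1$, and sufficiency follows from (i).

Suppose that $\Lambda\ge1$. With the vectors of (3.9), put $e=e_1+e_2$ and $e'=e_1'+e_2'$. Let
$$B_1=\sigma_1I+N_{\mathbb Re},\qquad B_2=\sigma_2I+N_{\mathbb Re'},$$
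where $N$ denotes the normal cone. Then $\mathcal F=\{0\}$. The resolvents are $q_1P_{\mathbb Re}$ and $q_2P_{\mathbb Re'}$, and direct calculation gives $J^{B_1}_{\lambda_1}A^{-1}WAe=\Lambda e$.

Take $\tau F\equiv e$, $\mu V=I$ and $x_1=e$. Then $x_n=a_ne$, where
$$a_{n+1}=\alpha_n+\gamma_na_n+(1-\alpha_n-\gamma_n)\Lambda a_n.$$
By induction $a_n\ge1$, so $x_n\not\to0$. □

## 4 Numerical examples

All values in this section come from the closed formulas above.

**Example 4.1** In Example 4.1 of [1], $C$ is the nonnegative orthant of $\mathbb R^3$, and
$$B_1=\operatorname{diag}(1,2,3),\quad B_2=\operatorname{diag}(2,5,3),\quad f=\tfrac12I,\quad D=\tfrac13I.$$
The parameters are $\lambda_1=\gamma=\xi=\frac12$ and $\lambda_2=\frac13$, so $t=1$ and $\kappa=2$. The $T_i$ are nonexpansive.

We read the first operator as the maximal monotone operator $B_1+N_C$. This does not change the iterates, because all the matrices involved preserve $C$. Then $W$ is of class $\mathcal D(\frac14,\frac14)$. The composition of the remaining factors has Lipschitz constant at most $\frac23\cdot\frac56=\frac59$, so it is of class $\mathcal D(0,\frac59)$. Formula (3.8) gives $\Lambda=25/72$. Corollary 3.4(i) now proves the convergence to $0$ reported in [1].

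**Example 4.2** The same condition number can cause divergence. Let $A=\operatorname{diag}(1,2)$ and $\gamma=\frac12$, and use the adjugate, so that $t=1$. Put $e=(1,1)$, $\lambda_1=\lambda_2=1$, $B_1=N_{\mathbb Re}$ and $B_2=\sigma I+N_{\mathbb Re}$, with $f=0$. The only solution is $0$, and one step of (1.4) gives
$$(1,1)\mapsto(1,2)\mapsto\frac{(3/2,\,3/2)}{1+\sigma}\mapsto\frac{(3/2,\,3/4)}{1+\sigma}\mapsto\frac9{8(1+\sigma)}(1,1).$$
Repeating this step diverges geometrically when $0\le\sigma<1/8$. For $\sigma>1/8$, Corollary 3.4 gives convergence for every consistent problem with these moduli.

**Example 4.3** Take $m$ firmly nonexpansive factors, one with $\kappa_1=2$ and all the others with $\kappa_i=1$. Multiplying Lipschitz constants gives the bound $2$. The exact rates are shown in Table 1.

**Table 1** Values of (1.6)

| $m$ | 2 | 3 | 4 | $m\to\infty$ |
|---|---|---|---|---|
| $\Lambda$ | 1.1250 | 1.1660 | 1.1867 | 1.2500 |

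The case $m=4$ describes the map $x_n\mapsto y_n$ of the adjugate scheme when $C=H_1$, $f=0$, $t=1$, and both $I-\xi D$ and $S_n$ are firmly nonexpansive. Thus the two constraint steps strictly increase the worst-case rate, although neither involves $A$.

## 5 Results and discussion

For the iteration (1.5), nonlinearity, time dependence and infinite dimension do not worsen the rate already attained by linear mappings on $\mathbb R^6$. We do not claim that six is the least such dimension.

In Theorem 3.1 the worst case is taken over all $A_i$ with the given bounds. For two disc classes, Corollary 3.2 shows that it is attained for each individual matrix of size at least two.

Corollary 3.4(i) is a sufficient condition for the full constrained scheme, and necessity is proved in the setting of part (ii). Both parts concern problems with a unique solution.

## 6 Conclusions

Replacing the adjoint by the adjugate turns the scheme of [1] into an iteration in two inner products. We determined the exact worst-case rate of cyclic iterations in any finite number of inner products, for compact convex operator classes. For two resolvents and $t=1$, the substitution multiplies the product of their Lipschitz constants by exactly the Kantorovich constant $(1+\kappa)^2/(4\kappa)$ in the worst case.
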